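# Bracket Tree: A Randomized Multiway Search Tree with Sibling-Free Batch Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The PaB-tree of Men, Gu, Sun and Xu is built on the rule that a repair moves up the tree and never sideways. Its deletions keep this rule by detaching subtrees and reinserting them in later passes, at an amortized cost. We show that, with randomization, the later passes can be removed.

We present the *bracket tree*, a search tree of fan-out at most $3B$ whose updates neither read nor write any existing node off their search paths. Its keys may lie at different depths, and it takes a capacity parameter $N\ge B\ge2$. Suppose it holds $n\le N$ keys after an oblivious update sequence of any length. Then it has $O(1+n/B)$ nodes in expectation, and every key has expected depth $O(\log_B N)$. The depth is $O(1+\log_B n)$ when $B\ge\log^3N$. Within the capacity, a sorted batch of $m$ insertions and deletions takes $O(m\log_B N)$ expected I/Os, with no reinsertion, periodic rebuilding or amortization.

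The tree copies random labels between keys. We show that fixed labels cannot work. If a tree of fan-out $O(B)$ obeys the same restriction and its shape is determined by fixed i.i.d. priorities, then some key has expected depth $\Omega(\sqrt n/B)$.

## 1 Introduction

A B-tree [1] answers a search with $O(\log_B n)$ block transfers because every node has $\Theta(B)$ children. Insertions maintain this property locally: an overfull node splits and informs its parent. Deletions do not. An underfull node borrows from or merges with a sibling, which the search never visited.

**Sibling-Free Updates.** In a parallel batch, that sibling may belong to another task. Men, Gu, Sun and Xu [9] therefore design the PaB-tree so that repairs travel only toward the root. Their deletion algorithm detaches the surviving children of underfull nodes and inserts them back, one pass per height. These passes can write to nodes that the deletion did not visit, and the resulting $O(m\log_B n)$ I/O bound is amortized.

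We study the strict form of their rule. A tree is *sibling-free* if an update preserves every subtree that hangs off its search path. Searches are read-only.

**Challenges in Designing Sibling-Free Trees.** The closest earlier structure we know is the relaxed B⁺-tree analyzed by Sen and Tarjan [13], which does not rebalance on deletion. Its height is logarithmic in the number of insertions ever made, and its leaves may shrink to one key each. Bounds in terms of the stored keys require periodic rebuilding.

The difficulty is that a subtree stays intact until an update lands inside it. One update can create a boundary between two nodes, but removing that boundary involves both nodes. Boundaries therefore tend to accumulate. Treaps and skip lists prevent this by tying each boundary to a random priority, but they must then merge the two sides when the boundary disappears.

*Can a sibling-free tree keep the depth and space of a B-tree through an unlimited number of updates?* We show that it can, in expectation, given a bound on its size and an update sequence fixed in advance.

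**Approach Overview.** We split each boundary into a closing bracket on its left and an opening bracket on its right. Deleting a key may leave half a boundary behind, and we leave it in place. The next deletion that reaches this gap changes *its own* side to agree with the other side. This either completes the boundary or erases it, and the two outcomes balance exactly: any fixed choice of one side per gap gives independent labels with their original distribution.

The two sides of a gap are correlated, so the usual skip-list analysis does not apply. A half boundary prevents some nodes from forming, which can expose further half boundaries. We bound this cascade by a subcritical branching argument.

**Results Summary.** Let $D(n)=1+\log_B n+(\log N)/B^{1/3}$. For $n\le N$ this is $O(\log_B N)$, and it is $O(1+\log_B n)$ when $B\ge\log^3N$. For oblivious updates and $n\le N$, we prove the following.

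- The bracket tree has expected depth $O(D(n))$ and $O(1+n/B)$ expected nodes, however many updates came before (Theorem 3.4). The depth is optimal at $n=N$ for every $B\ge2$.
- A sorted, mixed batch takes $O(D(n))$ expected I/Os and $O(BD(n))$ expected work per update. Its span is $O(B\log^3N)$ with high probability (Theorem 3.5).
- Every sibling-free tree of fan-out $O(B)$ whose shape is determined by fixed i.i.d. priorities has a key of expected depth $\Omega(\sqrt n/B)$ (Theorem 4.1).

Thus, when $n=N^{\Omega(1)}$ or $B\ge\log^3N$, the work and I/O bounds of [9] hold in expectation under the strict rule and without amortization. The PaB-tree remains deterministic and has a smaller span. We have not implemented the bracket tree.

## 2 Preliminaries

We fix integers $N\ge B\ge2$ and write $\lambda=\lceil\log_2N\rceil$. An event holds *whp* if it fails with probability $O(N^{-3})$. All hidden constants are absolute.

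**Computational Model.** As in [9], we measure work and span under binary forking [3], and I/O cost in the ideal-cache model with block size $B$ [5]. Keys, pointers and labels take one word each. The update sequence is *oblivious*, meaning that it does not depend on the algorithm's random choices.

**Search Trees.** The keys include sentinels $-\infty$ and $+\infty$, which are counted in $n$. Keys are the leaves of an ordered tree, and *node* means an internal node. A node has at least two children and stores the smallest key below each. The *depth* of a key is the number of nodes above it.

An *interval* is a set of consecutive keys, and we identify a node with the interval below it. A *gap* is a pair $(y,z)$ of consecutive keys. It is *interior* to an interval that contains both keys.

The *anchor* of a deletion is the deleted key. The anchor of an insertion is the predecessor of the new key. In both cases the search ends at the anchor. An algorithm is *sibling-free* if every subtree containing no anchor is still a subtree after the update or batch.

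We allow keys to lie at different depths, and this is unavoidable. If all depths are equal and we delete all but one key of a bottom node, the survivor has no partner, because every other key keeps its parent.

## 3 Parallel Algorithms

### 3.1 Bracket Tree Structure and Primitives

**Labels.** Each key $x$ has an *opening label* $o(x)$ and a *closing label* $c(x)$. They are nonnegative integers, except that $o(-\infty)=c(+\infty)=\infty$. A label of zero means that there is no bracket.

The labels of a gap $(y,z)$ are $c(y)$ and $o(z)$, and its *level* is the larger of the two. The gap is a *cut* if its level is positive, and *uneven* if its labels differ.

Let $C\ge1$ be the absolute constant of Lemma 3.9, and set
$$g=\lceil B^{1/3}\rceil,\qquad p=\frac1{B+16Cg^2\lambda}.$$
New labels are drawn independently from the distribution $\mu$ with $\Pr[v\ge k]=pg^{1-k}$ for $k\ge1$. Initially the only gap is $(-\infty,+\infty)$, and both its labels equal one sample from $\mu$. Algorithm 1 defines how the labels change.

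**Algorithm 1: Label Primitives**

```
Right(x):  for each gap (y,z) to the right of x, nearest first:
               c(y) ← o(z);  stop if o(z) > 0
Left(x):   for each gap (y,z) to the left of x, nearest first:
               o(z) ← c(y);  stop if c(y) > 0
Delete(x): Left(x);  Right(x);  remove x and its two labels
Insert(y): x ← predecessor of y;  c(y) ← c(x)
           draw v from μ;  c(x) ← v;  o(y) ← v
```

The *end labels* of an interval $[a,b]$ are $o(a)$ and $c(b)$. Positive end labels protect an interval from updates elsewhere.

**Lemma 3.1.** *Consider one update and an interval $I$ with positive end labels.*

*(a) If $I$ exists before the update and avoids the anchor, then afterward it is an interval with the same labels.*

*(b) If $I$ exists after the update and contains neither the updated key nor its predecessor, then it was an interval with the same labels before.*

*Proof.* An insertion changes only the labels of the new key and its predecessor. For a deletion of $x$, the interval $I=[a,b]$ lies on one side of $x$, say the right. Then Left$(x)$ does not affect it. Right$(x)$ changes no opening label, and it stops at the gap before $a$ at the latest, since $o(a)>0$. ∎

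**Pieces and Composites.** The cuts divide the keys into *pieces*. A union of consecutive pieces is *blank* if both its end labels are zero. Otherwise it has type L if its opening label is at least its closing label, and type R if not.

Start with the pieces as the *parts*, and apply the following rule for as long as possible:

> Merge consecutive parts of types (L, R) or (L, blank, R) into one part.

The parts created by merging are *composites*. Both end labels of a composite are positive. An interval is *sealed* if both its end labels are positive and exceed the levels of all its interior gaps. In particular, the whole key set is sealed.

**Lemma 3.2.** *The set of composites does not depend on the order of the merges. Whether an interval is a composite depends only on the labels of its own keys. Every sealed interval is a piece or a composite.*

*Proof.* Two available merges never share a part, so they commute. This gives the first claim.

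An interval with positive end labels is a union of pieces, whatever the labels outside it. It is a composite exactly when it has at least two pieces and merging within it leaves one part. This gives the second claim.

Now merge within a sealed interval until no merge applies, and suppose that at least two parts remain. The first has type L and the last has type R. No two blank parts are adjacent, because the cut between them has a positive label. Hence some merge still applies, a contradiction. ∎

**The Tree.** A bracket tree satisfies three invariants.

- **(I1)** Every node is a composite or lies within one piece.
- **(I2)** Every sealed interval with at least two keys is a node.
- **(I3)** Every node has at most $3B$ children, and at least $B$ unless it is sealed.

The two labels of a gap are stored in the node where that gap separates two children. A node also stores, for each child, the largest level of a gap interior to that child. Each node therefore occupies $O(1)$ blocks.

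### 3.2 Batch Insertion and Deletion

A batch consists of updates to distinct keys. Algorithm 2 dissolves the search paths into one oversized node and then repacks it. The oversized node and the grouping in line 4 are adapted from the heavy nodes and the Promote primitive of [9].

**Algorithm 2: Batch Update**

```
1  Search for all keys of the batch. Replace the visited nodes by the
   list H of their children that are keys or unvisited nodes ("items"),
   together with the labels of the gaps between items.
2  Apply Algorithm 1 to H: first the insertions from right to left,
   then the deletions from right to left.
3  Split H at its cuts into parts. Each part holds a list of items.
4  While a part has at least B items, group all its items into new
   nodes with B to 2B−1 children. If a sealed part then has at least
   two items, pack them into one node.
5  Apply the merge rule, concatenating the lists. If a merged part is
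   sealed or has at least B items, pack its items into one node.
6  Return the one remaining item.
```

**Lemma 3.3.** *Algorithm 2 maintains (I1)–(I3). It reads and writes no existing node off the search paths.*

*Proof.* With the order in line 2, every anchor is an old key found in line 1. Consider an old node that contains no anchor. If it is a composite or is sealed, then Lemma 3.1(a) preserves its labels, so it keeps that property. If it lies within a piece, it still does afterward, because scans do not change a gap labeled $(0,0)$. Thus these nodes satisfy (I1) and (I3), and the data stored in them remain valid.

A scan never enters a composite item, and inside any other item it meets only gaps labeled $(0,0)$. Line 2 can therefore skip the interiors of items. The stored maxima suffice to test whether a part is sealed, so no item is ever opened.

Each part in line 3 is a piece or a single composite item. By Lemma 3.2, line 5 forms every remaining composite and ends with the whole key set. Each part entering a merge has fewer than $B$ items, so the new nodes satisfy (I1) and (I3).

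Finally, a sealed interval of at least two keys within a composite item was sealed before the batch, so it is already a node. Every other sealed interval appears as a part and is reduced to one item. This proves (I2). ∎

### 3.3 Theoretical Analysis

**Theorem 3.4.** *Suppose that a bracket tree holds $n\le N$ keys after an oblivious update sequence of any length. Then every key has expected depth $O(D(n))$, the height is $O(\log^2N)$ whp, and the expected number of nodes is $O(1+n/B)$.*

**Theorem 3.5.** *In an oblivious sequence, consider a sorted batch of $m$ updates before and after which the tree holds at most $n\le N$ keys. The batch takes $O(BmD(n))$ expected work, $O(mD(n))$ expected I/O cost, and $O(B\log^3N)$ span whp.*

We first determine the distribution of the labels. We then locate the uneven gaps and bound their effect on a search path.

**Distribution of the Labels.** When $y$ is inserted into $(x,z)$, we regard $(y,z)$ as the old gap and $(x,y)$ as new. A deletion replaces two gaps by a new one.

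The *time* $t(\gamma)$ of a gap is the index of the deletion that created it, or $0$ if no deletion did. Times depend only on the update sequence. A gap is *pending* if a deletion created it and no scan has visited it since. Every uneven gap is pending.

A *test* chooses a set $S$ of gaps. It prescribes values for both labels of each gap in $S$, and for one chosen label of every other gap. The test *passes* if all gaps in $S$ are pending and all prescribed values are correct.

**Lemma 3.6.** *A test passes with probability at most $\prod\mu(v)$, where the product is over its prescribed values $v$. Any fixed choice of one label per gap gives independent samples from $\mu$.*

*Proof.* We use induction on the steps, treating each scan and each removal as a separate step. The claim holds initially.

After an insertion, the new gap is not pending and its label is fresh. A test that can pass is therefore a test of the previous state together with one independent condition.

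Suppose that a test passes after Right$(x)$. Each visited gap is outside $S$, and both its labels equal its previous opening label. The scan continued past a visited gap exactly when the prescribed value was zero. Hence the test alone determines which gaps were visited. Prescribing the same values for the *opening* labels of these gaps, and changing nothing else, gives a test that passed before the scan. It has the same product. The case of Left$(x)$ is symmetric.

After a removal, the two labels of the new gap come from two different old gaps. If the new gap is in $S$, we prescribe one label of each old gap and apply the induction hypothesis. Otherwise we do the same and sum over the unprescribed value.

For $S=\varnothing$ and a fixed choice of labels, both the probabilities and their bounds sum to one. Equality therefore holds. ∎

**Lemma 3.7.** *Let $\gamma$ be pending, and let $\delta\ne\gamma$ have $t(\delta)\ge t(\gamma)$. If $\delta$ is to the left of $\gamma$, some key between them has a positive opening label. If it is to the right, some key between them has a positive closing label.*

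*Proof.* We use induction on the updates. An insertion creates a gap of time $0$, which can be neither $\gamma$ nor $\delta$. It keeps every old label between the same old gaps.

Consider a deletion of $x$, and assume by symmetry that $\delta$ is to the left of $\gamma$. The new gap has the unique largest time, so $\gamma$ is an old pending gap that neither scan visited. If $x$ is to the right of $\gamma$, nothing between $\delta$ and $\gamma$ changed.

Otherwise, Right$(x)$ was stopped by a key $z$ between $x$ and $\gamma$ with $o(z)>0$. If $\delta$ is the new gap or lies to its left, then $z$ is the required key. If not, $\delta$ is an old gap to the right of $x$, and no opening label there changed. ∎

**Cells.** For the analysis only, we partition the current gaps into *cells*. Start with the run $J$ of all gaps, and let the *pivot* be its leftmost gap of largest time. Moving right from the pivot, read the opening labels of the following gaps until one is positive or $J$ ends. Moving left, read closing labels in the same way. The pivot and the gaps just read form a cell. Recurse on the at most two remaining runs.

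This process reads one label of every gap except the pivots. Let $\omega$ be the record of what it read. We use three observations.

1. By Lemma 3.6, the probability of a record is the product of the probabilities of its values. The cells depend only on which read labels are zero. Given this information, the positive read labels are independent, with $\Pr[v>k]=g^{-k}$.
2. Of two adjacent cells, the one formed first ends at a positive read label on the side facing the other. Hence $t$ consecutive cells contain at least $t-1$ positive read labels. Each cell contains at most two.
3. Call a cell *clean* if both labels of its pivot are zero, and *dirty* otherwise. By Lemma 3.7, no gap of a clean cell other than its pivot is pending. A clean cell therefore has no uneven gap, and its cuts are exactly the gaps with a positive read label.

For a cell $Q$ with $|Q|$ gaps and an integer $k\ge1$, define
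$$w(Q,k)=\mathbf 1[Q\text{ has a read label}\ge k]+(1+p|Q|)\,g^{1-k}.$$

**Lemma 3.8.** *Condition on $\omega$. Let $Q_1,\dots,Q_r$ be distinct cells and let $k_1,\dots,k_r\ge1$. The probability that every $Q_i$ is dirty and has a label at least $k_i$ is at most $\prod_i 2p\,w(Q_i,k_i)$. Any one cell is dirty with probability at most $2p$.*

*Proof.* If $Q$ is dirty and has a label at least $k$, one of the following holds:

- a label of its pivot is at least $k$;
- a label of its pivot is positive, and a read label is at least $k$;
- a label of its pivot is positive, and another gap is pending with an unread label at least $k$.

For each $Q_i$, choose a case, a side of the pivot, and in the third case a gap. These choices together with $\omega$ define a union of tests, in which $S$ consists of the gaps chosen in the third case.

By Lemma 3.6, the probability of this union is at most $\Pr[\omega]$ times one factor per cell. The factors for the three cases are $pg^{1-k}$, $p$ and $p^2g^{1-k}$. Summing over the choices proves the first claim. The second follows in the same way, using only a positive label of the pivot. ∎

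For distinct cells $Q$ and $Q'$, let $M(Q,Q')$ be the largest read label in the cells strictly between them, or $1$ if none is positive.

**Lemma 3.9.** *If $n\le N$, then whp all gap labels are $O(\lambda)$, every cell contains $O(\lambda)$ cuts, and every cell $Q$ satisfies*
$$\sum_{Q'\ne Q}w\bigl(Q',M(Q,Q')\bigr)\le Cg\lambda. \tag{1}$$
*The constant $C$ does not depend on $p$.*

*Proof.* Every gap label has distribution $\mu$ and $g\ge2$. So whp all of them are at most $K=5\lambda$.

*Cell sizes.* Extend $\omega$ by reading the closing label of each pivot. This gives one value per gap. Each array of values arises from exactly one extended record, so by Lemma 3.6 the array is i.i.d. A cell contains at most three positive entries of this array.

By a Chernoff bound, whp every run of $L$ gaps has at least $pL/2$ positive entries, provided that $pL$ is at least a sufficiently large multiple of $\lambda$. Therefore
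$$\text{any }t\text{ consecutive cells contain }O((t+\lambda)/p)\text{ gaps}. \tag{2}$$
Apply Chernoff bounds separately to the opening labels and the closing labels. Whp every run of $O(\lambda/p)$ gaps, and hence every cell, contains $O(\lambda)$ cuts.

*Two sums.* Condition on which read labels are zero, and fix $Q$. By symmetry, consider only cells to its right. Let $a_1,a_2,\dots$ be their positive read labels in order, extended to an infinite i.i.d. sequence. For $k\ge1$, let $d_k$ be the first index with $a_i>k$, and set $d_0=0$. Let $r_k$ count the indices $i<d_k$ with $a_i=k$.

Given $a_1,\dots,a_{d_{k-1}}$, the difference $d_k-d_{k-1}$ is zero or geometric with success probability $g^{-k}$. The variables $r_k+1$ are independent and geometric with success probability $1/g$, because $r_k$ depends only on which entries of the subsequence of values at least $k$ exceed $k$.

A geometric variable multiplied by its success probability exceeds $s$ with probability at most $e^{1-s}$. Taking exponential moments, with probability $1-N^{-5}$ we have
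$$\sum_{k\le K}g^{-k}(d_k-d_{k-1})=O(\lambda),\qquad \sum_{k\le K}r_k=O(g\lambda).$$
Since $g\ge2$, the first bound also gives $\sum_{k\le K}g^{-k}d_k=O(\lambda)$.

*Proof of (1).* If $Q'$ has a read label at least $M(Q,Q')$, its largest read label is at least every earlier $a_i$. That label is counted by some $r_k$. The indicator terms therefore sum to $O(g\lambda)$.

By observation 2, the cells with $M(Q,Q')\le k$ form a run of at most $d_k+1$ cells. By (2), the remaining terms sum to at most
$$\sum_{k\le K}g^{1-k}\cdot O(d_k+\lambda)=O(g\lambda).$$
A union bound over the cells and the two directions completes the proof. ∎

**Exposed Cuts.** Fix a key $x$. A cut is *exposed* if it is not interior to any sealed interval that avoids $x$. Let $X$ be the number of exposed cuts, and let $U$ be the number of these that are uneven.

**Lemma 3.10.** *If $n\le N$, then $\mathbb E X=O(g\lambda)$ and $\mathbb E U=O(\lambda/g)$. Whp, $X=O(g\lambda^2)$ and $U=O(\lambda^2)$ for all keys $x$ simultaneously.*

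*Proof.* Say that a cell $Q$ *sees* another cell $Q'$ if $Q'$ has a label at least $M(Q,Q')$. Let $Q_0$ be the cell of a gap adjacent to $x$. Let $A$ be the smallest set that contains $Q_0$ and every dirty cell seen by a member of $A$.

We claim that the cell of every exposed cut $\gamma$ is in $A$ or is seen from $A$. We use downward induction on the level $k$ of $\gamma$. Let $I$ be the maximal interval around $\gamma$ whose interior gaps have level at most $k$. If $x\in I$, then $Q_0$ equals or sees the cell of $\gamma$.

Otherwise $I$ is not sealed, so one of its end labels is at most $k$. By maximality, the gap $\delta$ at that end has level greater than $k$. Thus $\delta$ is uneven. A sealed interval with $\delta$ in its interior has end labels greater than $k$, so it contains all of $I$. Since $\gamma$ is exposed, so is $\delta$.

The cell of $\delta$ is dirty, so by induction it belongs to $A$. It equals or sees the cell of $\gamma$, which proves the claim.

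Now assume the conclusions of Lemma 3.9. A clean cell seen by $Q$ has at most two cuts and contributes an indicator term to (1). Uneven cuts occur only in dirty cells. Hence
$$X=O(g\lambda)\,|A|,\qquad U=O(\lambda)\bigl(|A|-1+\mathbf 1[Q_0\text{ is dirty}]\bigr). \tag{3}$$

To bound $|A|$, condition only on a record $\omega$ satisfying (1). Put $\varepsilon=2pCg\lambda$, so that $2p\le\varepsilon\le1/(8g)$. Every member of $A\setminus\{Q_0\}$ is reached from $Q_0$ by a path of distinct dirty cells, each seen by the previous one. By Lemma 3.8 and (1), the expected number of such paths with $r$ steps is at most $\varepsilon^r$. Therefore
$$\mathbb E\bigl[\,|A|-1\mid\omega\,\bigr]\le2\varepsilon.$$
Together with (3), this gives both expectations. The failure event of Lemma 3.9 contributes only $O(N^{-2})$.

If $|A|>t$, there is a tree rooted at $Q_0$ with $t$ further distinct dirty cells, each seen by its parent. There are at most $4^t$ ordered tree shapes. For each shape, summing Lemma 3.8 over the cells from the leaves upward gives at most $\varepsilon^t$. So $\Pr[|A|>t\mid\omega]\le2^{-t}$. Take $t=4\lambda$ and a union bound over $x$. ∎

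We can now prove the two theorems.

*Proof of Theorem 3.4.* Let $P$ be the piece containing $x$, and let $k_{\max}$ be the largest level of any gap. We first show that
$$\operatorname{depth}(x)\le k_{\max}+1+\frac{|P|+X}{B-1}+U. \tag{4}$$

Along the sealed ancestors of $x$, the largest interior level strictly increases. There are therefore at most $k_{\max}+1$ of them. Every other ancestor has at least $B-1$ gaps separating its children, and different ancestors have different separating gaps. So at most $|P|/(B-1)$ of these ancestors lie within $P$.

By (I1), each remaining ancestor $v$ is a composite. A separating gap of $v$ cannot be interior to a sealed interval avoiding $x$: by (I2) that interval would be a node containing $v$. Thus at most $X/(B-1)$ of these ancestors have only cuts as separating gaps.

Otherwise, some separating gap of $v$ is interior to a piece $P'$, and $v$ is the lowest node containing $P'$. The piece $P'$ is not a node, so it is not sealed, and one of its end labels is zero. The cut at that end is uneven. It is also exposed, since any sealed interval with this cut in its interior contains $P'$.

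Charge $v$ to this cut. A cut has at most one zero label, so it determines $P'$ and hence $v$. At most $U$ ancestors are charged, which proves (4).

By Lemma 3.6, $\Pr[k_{\max}\ge k]\le2ng^{1-k}$, so $\mathbb E k_{\max}=O(1+\log_Bn)$. The closing labels are i.i.d., so $\mathbb E|P|=O(1/p)$, and whp every piece has $O(\lambda/p)$ keys. Moreover,
$$\frac1{pB}=O\!\left(1+\frac{\lambda}{B^{1/3}}\right).$$
Substituting these bounds and Lemmas 3.9 and 3.10 into (4) gives the expected depth and the height.

For the space bound, at most $n/(B-1)$ nodes have $B$ or more children. The other nodes are sealed. They are distinct unions of pieces, any two nested or disjoint, so they number less than twice the number of pieces. The expected number of pieces is at most $1+2pn\le1+2n/B$. ∎

*Proof of Theorem 3.5.* Let $F$ be the sum of the depths of the $m$ anchors, so that $\mathbb EF=O(mD(n))$. Line 1 partitions the batch down the tree and uses prefix sums to write $H$. It takes $O(BF)$ work and $O(F)$ I/Os, and $H$ has $O(BF)$ items. Each level adds $O(B+\lambda)$ span.

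*Relabeling.* Insertions can be labeled independently. The last key inserted after an anchor inherits the anchor's closing label, and every new gap receives a fresh label.

For deletions, Left$(x)$ commutes with Right$(x')$ and with the removal of $x'$ whenever $x'>x$. We may therefore perform all Left scans first. They read only closing labels and write only opening labels, so together they form one segmented scan of $H$. The Right scans then form a second segmented scan over the surviving items, starting from the deleted positions. Lines 2 and 3 thus take linear work, $O(1+|H|/B)$ I/Os and $O(\lambda)$ span.

*New nodes.* At most $|H|/(B-1)=O(F)$ new nodes are unsealed. Consider a sealed node of the new tree that contains neither an inserted key nor the final predecessor of any batch key. Applying Lemma 3.1(b) backward through the batch shows that it was sealed before and contained no anchor. It is therefore an old node.

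All new sealed nodes consequently lie on at most $2m$ search paths to fixed keys of the new tree. By Theorem 3.4, their expected number is $O(mD(n))$. Writing a node takes $O(B)$ work and $O(1)$ I/Os. Line 4 shrinks each list geometrically, so it takes linear work in $O(\lambda)$ parallel rounds.

*Merging.* Line 5 can be run from left to right with a stack. Apart from writing nodes, this takes $O(1)$ work and $O(1/B)$ I/Os per item over the pass. To parallelize it, let $T=\Theta(B\lambda^2)$ and divide the parts into chunks of $\Theta(T)$ items, using one chunk if there are fewer. Process the chunks independently. Combine the results up a balanced binary tree, running the stack procedure on each concatenation. Lemma 3.2 permits this order.

After a range has been processed, its items are the maximal subtrees of the new tree within that range. Unless the range is the whole key set, each is a child of an ancestor of a key adjacent to the range. There are at most $6B$ times the height of them, which is $O(T)$ whp.

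The $O(|H|/T)$ combining steps therefore take $O(|H|)$ work, $O(|H|/B)$ I/Os and $O(T\lambda)$ span whp. In the failure event they cost $O(N\lambda)$, which is negligible in expectation. Adding the costs proves the theorem. ∎

## 4 Lower Bounds

### 4.1 Trees with Fixed Priorities

In a *fixed-priority tree*, each inserted key receives an independent priority from one distribution. The shape of the tree is a fixed measurable function of the word of priorities in key order. Treaps and skip lists are built on this principle.

**Theorem 4.1.** *Let $n\ge6$. Suppose that a fixed-priority tree has fan-out at most $b$ and is sibling-free, for all priority values, on sets of at most $n$ keys. Then in any set of $n$ keys, some key has expected depth at least $(\sqrt n-2)/(2b)$.*

The proof uses a bisection of the free monoid [11]. Its counting identity is the one familiar from the fluctuation theory of random walks [16].

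*Proof.* Let $k=\lfloor n/2\rfloor-2$. We consider intervals of at most $k$ ordinary (non-sentinel) keys that are followed by another ordinary key. Call a word *solid* if, in some tree, such an interval has this word of priorities and forms a subtree.

An interval with a solid word forms a subtree in every context. Indeed, we can delete all other ordinary keys except its successor. We can replace the successor by inserting a key after it and then deleting it. We can then insert any desired surrounding keys. No anchor lies in the interval, and the size stays at most $n$.

It follows that no nonempty word is both a proper suffix of a solid word and a proper prefix of a solid word. Otherwise, overlapping the two words would give two crossing subtrees in a tree with at most $2k+2$ keys.

Give a nonempty word type L if it is a proper prefix of a solid word, and type R otherwise. Starting from the letters of a word, repeatedly concatenate an adjacent pair of types (L, R). Available merges are disjoint, so the result is unique. It consists of $r$ parts of type R followed by $\ell$ parts of type L.

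A solid word reduces to one part, because otherwise its first part would have type L and its last part type R. An interval therefore contains at least $r+\ell$ maximal subtrees, counting single keys.

Let $u_i$ be the probability that a random word of length $i$ reduces to parts of type R only. Define $v_i$ likewise for type L, and set $u_0=v_0=1$. Every word splits uniquely into a prefix of the first kind and a suffix of the second. By independence,
$$\sum_{i+j=s}u_iv_j=1\qquad(0\le s\le k).$$

Leading parts of type R never merge again. Hence a word of length $k$ has exactly $r+1$ prefixes of the first kind, and similarly $\ell+1$ suffixes of the second kind. For a random word of length $k$,
$$\mathbb E(r+1)\cdot\mathbb E(\ell+1)=\Bigl(\sum_{i\le k}u_i\Bigr)\Bigl(\sum_{j\le k}v_j\Bigr)\ge k+1\ge n/4.$$
By the AM–GM inequality, $\mathbb E(r+\ell)\ge\sqrt n-2$.

Fix an interval of $k$ keys with ordinary neighbors $y$ and $z$. Each of its maximal subtrees is a child of an ancestor of $y$ or $z$. Thus $r+\ell\le b\,(\operatorname{depth}(y)+\operatorname{depth}(z))$, and the theorem follows. ∎

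### 4.2 Adaptive Updates

Theorem 3.4 needs oblivious updates. We include the following crude bound only to justify that hypothesis, and we do not count it among our contributions.

**Proposition 4.2.** *Suppose that a sibling-free tree over the reals has fan-out at most $b$. Suppose that it keeps height at most $h$ against an adversary who sees the tree and never exceeds $N$ keys. Then $N\le(2h+3)^{O(\log b)}$.*

*Proof.* Let $k=1+\lceil\log_2b\rceil$, $W_i=(2h+3)^i$ and $s=2bh+1$. A *kit* consists of disjoint subtrees $G_1,\dots,G_k$ and counters $h_1,\dots,h_k\ge0$. Each $G_i$ has height at least $h_i$ and at most $1+2h_iW_{i-1}$ keys. All counters are at most $h$.

We recursively build a kit with counter sum $t$ in an empty key range that follows a spare key. The spare key keeps insertion anchors out of other kits. For $t=0$, insert $k$ keys.

For sum $t+1$, insert spare keys delimiting $(s+1)(h+1)^k$ subranges, and build a kit of sum $t$ in each. Some $s+1$ kits have equal counters. Keep the first of them. From the $j$th of the other $s$, keep only $G_i$, where $i\le k$ is the largest index with $2^{i-1}\mid j$. Delete everything else in the range.

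An interval contains at most $2bh<s$ maximal subtrees. So some node $v$ has between $2$ and $b$ consecutive members of these $s$ subtrees as its children. Their largest index $i$ occurs exactly once. On each side of it they hold at most $W_{i-1}$ keys, by induction from $W_i=2W_{i-1}+(2h+1)W_{i-1}$. Replace $G_i$ of the first kit by $v$, increase $h_i$ by one, and delete the other keys in the range.

A kit of sum $kh+1$ cannot exist. The recursion that would build it holds $(2h+3)^{O(k)}$ keys at any time, so this number must exceed $N$. ∎

## 5 Related Work

**Parallel B-trees.** The PaB-tree [9] supplied our question, and our batch algorithm uses its heavy nodes. Goodrich, Gu, Kitagawa and Sun [7] obtain $O(m\log_B(n/m))$ I/O work for set operations on B-trees. That bound is better than ours for large batches, but their joins descend into subtrees off the search paths. De Man and Dhulipala [4] give batch-parallel treaps with optimal expected work and logarithmic span. Neither work imposes the sibling-free restriction.

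**Deletion without Rebalancing.** Johnson and Shasha [8] analyze B-trees that free a node only when it is empty, under random workloads. Sen and Tarjan [13] give worst-case bounds in terms of the number of insertions, and Sen, Tarjan and Kim [14] treat binary trees. Leaf-oriented splay trees [15] also restructure only search paths, but their bound is amortized and relies on searches modifying the tree. We know of no earlier sibling-free tree with read-only searches whose depth stays logarithmic in its capacity under arbitrary oblivious updates.

**Randomized Search Structures.** Geometric labels, and the estimates for $d_k$ and $r_k$ in Lemma 3.9, come from skip lists [10] and treaps [12]. B-treaps [6] and history-independent external skip lists [2] are block-based versions. Using a promotion probability of $B^{-\Theta(1)}$ together with larger bottom blocks follows [2]. Our merge rule is a variant of Schützenberger's bisections [11], and the tail bound in Lemma 3.10 is a standard witness-tree count. The new ingredients are the two-sided labels, the copying rule, and the analysis of their distribution.

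## 6 Conclusion

The rule behind the PaB-tree can be enforced strictly. For oblivious updates and a known capacity $N$, the bracket tree accesses only search paths and new nodes, and it keeps expected depth $O(\log_BN)$ and expected linear space indefinitely. Trees determined by fixed i.i.d. priorities have depth $\Omega(\sqrt n/B)$ under the same rule.

Two questions remain. Can a sibling-free tree of constant fan-out achieve expected depth $O(\log n)$ without a capacity parameter? Can its batch updates achieve $O(\log n)$ span?
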